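\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\begin{document}

\title{Optimal Ticket Sizes for Agnostic Unlearning of Products of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the memory needed to unlearn a product of $d$ thresholds on $[m]^d$ from $n$ arbitrarily labeled examples. In the ticketed model, polylogarithmic tickets are known for realizable data, and for arbitrary data when $d=1$. We prove that exact loss minimization has optimal ticket size $\tT(m^{d-1})$ when $n\geq m^d$, and $\tT(\min\{m,\sqrt n\})$ for every $n$ in the plane. For $d\geq2$ and every fixed approximation ratio larger than one, the optimal size is $\tT(\min\{m,n^{1/(d-1)}\}^{d-2})$. The last result also holds for axis-aligned boxes.
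\end{abstract}

\section{Introduction}

In classification, clustering and regression, models are often trained on records whose owners may later withdraw them \cite{cao,ginart,bourtoule}. The model should then be replaced by one trained without those records. Retraining achieves this, but it requires the learner to keep the entire dataset. It is therefore important to know how little can be stored while deletion remains possible.

One approach is to make retraining cheaper through decremental updates \cite{cauwenberghs} or sharding \cite{bourtoule}. These methods save time, but they retain the data. Another is to require only that the updated model be statistically close to a retrained one \cite{guo,sekhari}. This can save memory for smooth convex losses, but it does not cover the classification error.

The ticketed model of Ghazi et al.\ \cite{ghazi} asks for exact deletion with little storage. The learner keeps a short central memory and gives a short ticket to the owner of each example. Owners who withdraw return their examples and tickets, and the new predictor must be computed from these and the central memory alone. Small tickets suffice for thresholds, products of thresholds, parities and other classes when some hypothesis fits the data perfectly \cite{ghazi}. For arbitrary labels, which is the agnostic setting, the same work gives a polylogarithmic scheme for one-dimensional thresholds. To our knowledge, it has remained open whether such a scheme exists even for a product of two thresholds.

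Cherapanamjeri et al.\ \cite{cherapanamjeri} study the related task of deciding whether the surviving data are realizable. They bound the central memory from below by the eluder dimension when there are no tickets, and the ticket size from above in terms of the star number. They also construct classes of constant VC dimension that are expensive to unlearn. These results do not determine the agnostic ticket size for products of thresholds.

In this work, we answer the question negatively and find the optimal sizes up to logarithmic factors. Exact minimization on $[m]^d$ costs $m^{d-1}$ bits per ticket when $n\geq m^d$, and $\min\{m,\sqrt n\}$ bits for all $n$ when $d=2$. Any fixed approximation ratio larger than one costs $\min\{m,n^{1/(d-1)}\}^{d-2}$ bits. Thus, approximation restores polylogarithmic tickets in the plane, but in no higher dimension. We do not determine the size for exact minimization with $d\geq3$ and $n<m^d$. For this case, we prove a lower bound and a reduction from a long-standing problem in communication complexity.

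\section{Preliminaries}

\subsection{Problem Definition}

Let $[m]=\{1,\ldots,m\}$. An example is a pair $(x,y)\in[m]^d\times\{0,1\}$, which is positive if $y=1$ and negative otherwise. A dataset $S$ is a sequence of at most $n$ examples, possibly with repetitions. The parameters $m,n\geq2$ and $d$ are known in advance. We identify a hypothesis with the set on which it equals one.

\begin{definition}
The class $\cT_d$ of products of thresholds consists of
\begin{align*}
h_a(x)=\one\{x\leq a\},&&a\in\{0,\ldots,m\}^d,
\end{align*}
where the inequality is coordinatewise. The class $\cB_d$ consists of all axis-aligned boxes in $[m]^d$, including the empty one.
\end{definition}

Let $L_S(h)$ be the number of examples of $S$ that $h$ misclassifies, and write $L_S(a)=L_S(h_a)$. For the class $\cH$ under study, let $\OPT(S)=\min_{h\in\cH}L_S(h)$. For a set $U$ of indices, $S\setminus U$ is the dataset with those examples removed.

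\begin{definition}\label{def:scheme}
A ticketed scheme for $\cH$ is a pair of possibly randomized procedures.
\begin{enumerate}
\item $\mathsf{Learn}(S)$ returns a predictor in $\cH$, a central memory and one ticket for each example.
\item $\mathsf{Unlearn}$ receives the central memory, and the examples and tickets indexed by $U$. For every fixed $S$ and $U$, its output has the same distribution as the predictor of $\mathsf{Learn}(S\setminus U)$.
\end{enumerate}
The scheme is $c$-accurate if, for every $S$, its predictor $h$ satisfies $L_S(h)\leq c\,\OPT(S)$ with probability at least $2/3$. Its size is the largest possible bit length of the central memory or of a ticket. The least size of a $c$-accurate scheme is $s_c(\cH)$.
\end{definition}

Deterministic $1$-accurate schemes are the agnostic schemes of \cite{ghazi}. As there, we consider one deletion request of arbitrary size and do not restrict the running time. Throughout, $d$ is fixed and constants may depend on it. The symbols $\tO$ and $\tT$ hide powers of $\log(nm)$.

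\subsection{Necessity of Polynomial Tickets}

Our lower bounds use a few tickets to answer many different requests. This counting principle also appears in \cite{cherapanamjeri} and in distance labeling \cite{gavoille}.

\begin{lemma}\label{lem:decode}
Let $S_\sigma$, $\sigma\in\{0,1\}^V$, be datasets that begin with the same $K$ examples, which we call keys. Suppose that each $v\in V$ has a set $U_v$ of keys and a function $\phi_v$ such that, for all $\sigma$ and $h\in\cH$,
\begin{align*}
L_{S_\sigma\setminus U_v}(h)\leq c\,\OPT(S_\sigma\setminus U_v)\ \Longrightarrow\ \phi_v(h)=\sigma_v.
\end{align*}
Then $(K+1)(s_c(\cH)+1)\geq0.08|V|$.
\end{lemma}
\begin{proof}
Take a $c$-accurate scheme of size $s$ and a uniform $\sigma$. Let $W$ consist of the central memory and the tickets of the keys. Its entropy is at most $(K+1)(s+1)$ bits. From $W$, we can run $\mathsf{Unlearn}$ on $U_v$ and apply $\phi_v$, which recovers $\sigma_v$ with probability at least $2/3$. Fano's inequality gives $H(\sigma_v|W)\leq0.92$. Hence,
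\begin{align*}
H(W)\geq I(\sigma;W)\geq|V|-\sum_vH(\sigma_v|W)\geq0.08|V|,
\end{align*}
as claimed.
\end{proof}

For exact minimization, we need datasets with a prescribed loss function.

\begin{lemma}\label{lem:program}
Let $F:\{0,\ldots,m\}^d\to\mathbb{Z}$ be a sum of $w$ indicators of boxes contained in $[m]^d$. There is a dataset of at most $2^dw$ examples whose loss on $\cT_d$ is $F$ plus a constant.
\end{lemma}
\begin{proof}
Let $e_x(a)=\one\{x\leq a\}$. A negative example at $x$ adds $e_x$ to the loss, and a positive one adds $1-e_x$. The indicator of $\prod_j[l_j,u_j]$ is
\begin{align*}
\prod_{j=1}^d\big(\one\{a_j\geq l_j\}-\one\{a_j\geq u_j+1\}\big).
\end{align*}
We expand this product and drop the terms that involve $m+1$, which vanish. What remains is a signed sum of at most $2^d$ functions $e_x$, and we use one example for each.
\end{proof}

For the slab $\{a\in[m]^d:a_j=i\}$, the expansion has at most two terms. This gives the following device.

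\begin{definition}\label{def:switch}
The switch $(j,i)$ of strength $B$ has two parts. Its keys are the at most $2B$ examples that realize $B$ times the indicator of this slab. Its other part is a copy of the keys with flipped labels. To press the switch is to delete its keys.
\end{definition}

An unpressed switch contributes a constant to the loss. Up to another constant, pressing it lowers the loss by $B$ on its slab and changes nothing elsewhere.

\begin{theorem}\label{thm:lowexact}
For $\cH\in\{\cT_d,\cB_d\}$,
\begin{align*}
s_1(\cH)+1=\Omega\big(\min\{m,n^{1/d}\}^{d-1}\big).
\end{align*}
\end{theorem}
\begin{proof}
We start with $\cT_d$. Let $r\leq m$ and $V=[r]^d$. The dataset $S_\sigma$ realizes
\begin{align*}
F=(2d-1)\one_{[m]^d}+2\sum_{v\in V}\sigma_v\one_{\{v\}}
\end{align*}
by Lemma~\ref{lem:program}. It also contains the switches $(j,i)$ of strength $2$ for all $j\in[d]$ and $i\in[r]$. There are $O(r^d)$ examples and at most $4dr$ keys.

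The request $U_v$ presses $(j,v_j)$ for every $j$. Up to a common constant, the surviving loss is
\begin{itemize}
\item $2\sigma_v-1$ at $a=v$;
\item at least $(2d-1)-2(d-1)=1$ at every other $a\in[m]^d$;
\item $0$ if $a$ has a zero coordinate, that is, if $h_a$ is empty.
\end{itemize}
The minimizer is therefore $h_v$ if $\sigma_v=0$ and empty if $\sigma_v=1$. Lemma~\ref{lem:decode} gives $s_1+1=\Omega(r^{d-1})$. We can take $r=\Theta(\min\{m,n^{1/d}\})$ unless this minimum is bounded by a constant, in which case the claim is trivial.

For $\cB_d$, build the same instance on $[m-1]^d$ and add one to every coordinate. Then place more positives at $(1,\ldots,1)$ than there are other examples. Every minimizer contains this point. The boxes that contain it act on the shifted examples exactly as $\cT_d$ acts on the original ones, so the same argument applies.
\end{proof}

The next construction withstands every approximation ratio, at the price of one dimension.

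\begin{theorem}\label{thm:lowapprox}
For $d\geq2$, $c\geq1$ and $\cH\in\{\cT_d,\cB_d\}$,
\begin{align*}
s_c(\cH)+1=\Omega\big(\min\{m,(n/c)^{1/(d-1)}\}^{d-2}\big),
\end{align*}
where the constant depends only on $d$.
\end{theorem}
\begin{proof}
Let $2\leq r\leq m$. Group the points of $\{2,\ldots,r\}^d$ by their coordinate sum, and let $V$ be a largest group. Then
\begin{align*}
(r-1)^{d-1}/d\leq|V|\leq r^{d-1},
\end{align*}
and no two points of $V$ are comparable. Let $p_{j,i}$ have coordinate $j$ equal to $i$ and all other coordinates equal to one. The keys are positives at $p_{j,i}$ for $j\in[d]$ and $2\leq i\leq r$. For each $v$ with $\sigma_v=1$, we add $\lfloor c\rfloor+1$ negatives at $v$. There are at most $(d+2)cr^{d-1}$ examples.

The request $U_v$ deletes the keys $p_{j,i}$ with $i>v_j$. If $\sigma_v=0$, then $h_v$ has zero surviving loss. A hypothesis within ratio $c$ must then contain every $p_{j,v_j}$, and hence it contains $v$. If $\sigma_v=1$, then $h_{(v_1-1,v_2,\ldots,v_d)}$ errs only on $p_{1,v_1}$. A hypothesis within ratio $c$ has loss at most $c$, and hence it does not contain $v$.

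Lemma~\ref{lem:decode} with $\phi_v(h)=1-h(v)$ gives $s_c+1=\Omega(r^{d-2})$. We take the largest $r\leq m$ with $(d+2)cr^{d-1}\leq n$. If no $r\geq2$ qualifies, the claim is trivial.
\end{proof}

\section{Deterministic Schemes for the Exact Minimizer}

In this section, we construct schemes that match Theorem~\ref{thm:lowexact}. Each breaks ties by a fixed order on the hypotheses, so it suffices for $\mathsf{Unlearn}$ to find the first minimizer of the surviving loss. Tuples are compared lexicographically.

\subsection{Useful Definitions}

The following labels are the tree tickets of \cite{ghazi}, stated for a general merging rule.

\begin{definition}\label{def:label}
Let $A_1,\ldots,A_N$ be an array with an associative merging operation. Build a balanced binary tree on $[N]$, and store at each node the merge of the entries below it. The label of a position $p$ consists of $p$, the entry $A_p$, and the values at the siblings of the nodes on the path from $p$ to the root.
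\end{definition}

A label contains $O(\log N)$ stored values.

\begin{lemma}\label{lem:label}
The labels of a nonempty set $P\subseteq[N]$ determine the merge of every maximal run of positions outside $P$. Consequently, we can replace the entries at $P$ by any known values and compute the merge of any range whose two ends lie in $P$ or at the corresponding ends of the array.
\end{lemma}
\begin{proof}
The maximal subtrees that avoid $P$ partition $[N]\setminus P$. The sibling of such a subtree contains a position of $P$, whose label holds the value of the subtree. Each run is a concatenation of these subtrees. Each range in the statement is a concatenation of runs and positions of $P$.
\end{proof}

\begin{definition}\label{def:partition}
An $r$-partition of axis $j$ splits $\{0,\ldots,m\}$ into at most $r+1$ blocks of consecutive integers, each with at most $n/r$ interior examples. The base of a block is its smallest element. An example is interior to a block if its $j$th coordinate lies in the block and differs from the base.
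\end{definition}

Such a partition always exists. We sort the $j$th coordinates and take as bases zero and every $\lceil n/r\rceil$th value. The interior examples of a block are consecutive in this list and avoid the selected positions, so there are fewer than $\lceil n/r\rceil$ of them.

\subsection{Path Approach: Tickets of Size $\tO(m^{d-1})$}

We first arrange the hypotheses on a path and apply the one-dimensional idea of \cite{ghazi} along it.

\begin{lemma}\label{lem:path}
Let $h_1,\ldots,h_N$, $N\geq2$, list $\cH$, possibly with repetitions. Suppose that every $x$ has at most $\kappa$ positions $p$ with $h_p(x)\neq h_{p+1}(x)$. Then $\cH$ has a deterministic $1$-accurate scheme of size $O((\kappa+1)\log N\log(nN))$.
\end{lemma}
\begin{proof}
Let $A_p=(L_S(h_p),p)$, and merge by taking the minimum. The central memory is the label of position $1$. The ticket of $(x,y)$ holds the labels of all $p$ with $h_p(x)\neq h_{p+1}(x)$.

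Let $P$ be the set of positions whose labels are available after a request. On a run outside $P$, all hypotheses agree on every deleted example. The deletion thus lowers their losses by the same known amount, and the first minimizer of the run does not change. Lemma~\ref{lem:label} provides this minimizer and its old loss. We compare these candidates and the positions of $P$ by their updated losses.
\end{proof}

For general classes, we use the spanning path theorem \cite{chazelle,haussler,matousek}, which has also been applied to graph labeling \cite{alon}. It concerns a family of subsets of an $N$-element set in which any $k$ members form $O(k^d)$ nonempty Venn cells, where $d>1$. It states that the elements can be ordered so that every member separates $O(N^{1-1/d})$ consecutive pairs.

\begin{theorem}\label{thm:path}
Every class $\cH$ of VC dimension $d\geq2$ on a finite domain has a deterministic $1$-accurate scheme of size
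\begin{align*}
O\big(|\cH|^{1-1/d}\log|\cH|\log(n|\cH|)\big).
\end{align*}
In particular, $s_1(\cT_d)=\tO(m^{d-1})$ for all $n$, and $s_1(\cT_d)=\tT(m^{d-1})$ for $n\geq m^d$.
\end{theorem}
\begin{proof}
By Sauer's lemma, any $k$ of the sets $\{h:h(x)=1\}$ form at most $(k+1)^d$ cells in $\cH$. The spanning path theorem and Lemma~\ref{lem:path} give the first claim. For $\cT_d$, we can simply list the vectors $a$ lexicographically. The list consists of $(m+1)^{d-1}$ lines, on each of which $h_a(x)$ changes at most once. Hence, $\kappa\leq2(m+1)^{d-1}$. Theorem~\ref{thm:lowexact} supplies the lower bound.
\end{proof}

Since $\cT_d$ has VC dimension $d$, the exponent $1-1/d$ is optimal for every $d\geq2$. Individual classes can be much cheaper. Intervals have the same VC dimension as $\cT_2$ and the same cardinality up to a constant factor, but they admit small tickets.

\begin{proposition}
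$s_1(\cB_1)=O(\log m\log(nm))$.
\end{proposition}
\begin{proof}
Let $w(x)$ be the number of negatives minus the number of positives at $x$. The loss of an interval $I$ is $\sum_{x\in I}w(x)$ plus a constant. We use the mergeable summary for the best rectangular fit under linear losses, as in \cite{gokcesu}. It holds the total weight of a segment and its best nonempty prefix, suffix and subinterval, with their weights and endpoints. Ties go to the smallest endpoints.

When two segments are joined, the best subinterval lies in one of them or joins the best left suffix to the best right prefix. The best prefix either lies in the left segment or extends it by the best right prefix, and suffixes are symmetric. The ticket of an example at $x$ is the label of $x$, and the central memory is the label of $1$. After updating the affected leaves, Lemma~\ref{lem:label} gives the new summary of $[m]$. We return its best interval if that has negative weight, and the empty set otherwise.
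\end{proof}

\subsection{Grid Approach: Tickets of Size $\tO(\sqrt n)$ in the Plane}

When $n$ is much smaller than $m^2$, we adapt the structure to the data. Let $r=\lceil\sqrt n\rceil$ and take an $r$-partition of both axes. This splits the parameters $a$ into columns, rows and cells. The central memory holds the predictor and the two partitions. The ticket of an example holds the following information about its column, whose base is $l$, and the symmetric information about its row:
\begin{enumerate}
\item The interior examples of the column, with their indices.
\item The loss $L_S$ at the pair of bases of each cell in the column.
\item The minimum of $(L_S(l,a_2),a_2)$ over each piece of the second axis. A new piece starts at every row base and at the second coordinate of every interior example of the column.
\item For every row, the label of this column in the array of the cell minima of $(L_S(a),a)$ along that row. Merging takes the minimum.
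\end{enumerate}

\begin{theorem}\label{thm:plane}
For all $m$ and $n$, $s_1(\cT_2)=\tT(\min\{m,\sqrt n\})$, and deterministic schemes attain this size.
\end{theorem}
\begin{proof}
The ticket above has $O(\sqrt n\log n\log(nm))$ bits. By Theorems~\ref{thm:lowexact} and~\ref{thm:path}, it remains to describe $\mathsf{Unlearn}$ for a nonempty request. Mark the columns and rows of the deleted examples. The loss $L_U(a)$ of these examples is a known function. It does not depend on $a_1$ within an unmarked column, or on $a_2$ within an unmarked row. There are three kinds of cells.

Suppose that both the column and the row are marked. Any example on which $h_a$ differs from the hypothesis at the pair of bases is interior to the column or to the row. Items 1 and 2 therefore determine $L_S$, and hence $L_S-L_U$, on the whole cell.

Suppose that only the column is marked. The difference $L_S(a_1,a_2)-L_S(l,a_2)$ is determined by the interior examples of the column. For fixed $a_1$, both this difference and $L_U$ are constant on each piece inside the row. Item 3 therefore gives the first minimizer and its surviving loss for each $a_1$ and each such piece. The case where only the row is marked is symmetric.

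Finally, consider an unmarked row and a maximal run of unmarked columns. The function $L_U$ is constant on these cells. Item 4 and Lemma~\ref{lem:label} give their first minimizer and its loss.

The three cases cover every $a$, and we return the best candidate.
\end{proof}

\subsection{A Barrier for Sparse Data in Three Dimensions}

Theorem~\ref{thm:plane} might suggest that $\tO(n^{2/3})$ bits suffice for $\cT_3$. We show that any bound $\tO(n^{1-\delta})$ would give a polynomial saving for the Sum-Index problem \cite{pudlak,babai}.

In that problem, Alice knows $(\sigma,u)$ and Bob knows $(\sigma,v)$, where $\sigma\in\{0,1\}^N$ and $0\leq u,v<N$. Each sends one message to a referee, who knows only $(u,v)$ and must output $\sigma_{(u+v)\bmod N}$. The best protocol we know of uses $N^{1-o(1)}$ bits \cite{ambainis}. Our reduction adapts the midpoint construction that \cite{kosowski} uses for distance labels in sparse graphs.

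\begin{proposition}\label{prop:barrier}
Let $N=2^{\ell^2}$. There are $m,n=N^{1+o(1)}$ such that a deterministic $1$-accurate scheme of size $s$ for $\cT_3$ gives a Sum-Index protocol with $(s+1)N^{o(1)}$ bits.
\end{proposition}
\begin{proof}
Let $b=2^\ell$, so that $N=b^\ell$, and let $m=2(2b)^\ell$. Write $a\in[N]\times[N]\times[m]$ as
\begin{align*}
a_1&=1+\sum_{i=0}^{\ell-1}u_ib^i,\qquad a_2=1+\sum_{i=0}^{\ell-1}v_ib^i,\\
a_3&=1+e+2\sum_{i=0}^{\ell-1}z_i(2b)^{\ell-1-i},
\end{align*}
where $0\leq u_i,v_i<b$, $0\leq z_i<2b$ and $e\in\{0,1\}$. Let $q(z)=(\sum_iz_ib^i)\bmod N$, and define
\begin{align*}
F(a)=\sum_i\big[(z_i-2u_i)^2+(z_i-2v_i)^2\big]+\one\{e\neq\sigma_{q(z)}\}.
\end{align*}
Set $F=0$ elsewhere. Then $0\leq F<B$ for $B=8\ell b^2+2$.

The digit $u_i$ is constant on each of $b^{\ell-i}$ intervals of $a_1$, and likewise for $v_i$. The digit $z_i$ is constant on each of $(2b)^{i+1}$ intervals of $a_3$. Every squared term is thus piecewise constant on at most $b^2N$ boxes, with values at most $4b^2$. The last term needs at most $m$ boxes. We realize $F$ by Lemma~\ref{lem:program} and add the switches $(1,i)$ and $(2,i)$ of strength $B$ for $i\in[N]$. This takes $n=O(\ell b^4N)=N^{1+o(1)}$ examples.

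Both players know $\sigma$ and run $\mathsf{Learn}$. Alice sends the central memory and the tickets of the keys of $(1,u+1)$. Bob sends those of $(2,v+1)$. This costs $O(B(s+1))$ bits, and the referee presses the two switches. Up to a constant, the surviving loss is $F-2B<-B$ on the intersection of the slabs and at least $-B$ elsewhere. Since
\begin{multline*}
(z_i-2u_i)^2+(z_i-2v_i)^2\\=2(z_i-u_i-v_i)^2+2(u_i-v_i)^2,
\end{multline*}
the unique minimizer has $z_i=u_i+v_i$ for all $i$ and $e=\sigma_{(u+v)\bmod N}$. The referee outputs $e$.
\end{proof}

\section{Optimal Scheme for Approximate Minimization}

We now match Theorem~\ref{thm:lowapprox} for all $m$ and $n$. Let $d\geq2$, $\cH\in\{\cT_d,\cB_d\}$ and $0<\alpha\leq1$. Set
\begin{align*}
\rho&=\min\{m,n^{1/(d-1)}\},& \beta&=\alpha/16,\\
t&=\lceil3\beta^{-2}\ln(6|\cH|(J+1))\rceil,& J&=\lceil\log_2n\rceil.
\end{align*}
We subsample until the optimal loss is at most $t$, as in the approximation of geometric depth \cite{aronov}. We then show that losses up to $t$ can be recovered exactly after any deletion.

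The closure of a set of points is the smallest member of $\cH$ that contains it. A hypothesis is tight for a dataset if it is the closure of a possibly empty set of its positives. Replacing a hypothesis by the closure of the positives it covers does not increase its loss, so some minimizer is tight. A nonempty box has $2d$ faces. For $\cT_d$, the word face refers only to the $d$ upper faces. A witness for a face of $h$ is an example that lies in $h$ on that face.

The predictor is chosen as follows:
\begin{enumerate}
\item Give each example an independent level in $\{0,\ldots,J\}$, which is at least $k$ with probability $2^{-k}$. Let $S_k$ consist of the examples of level at least $k$.
\item Find the smallest $k$ with $\OPT(S_k)\leq t$.
\item Return the first minimizer of $L_{S_k}$ that is tight for $S_k$, in a fixed order on $\cH$. If there is no such $k$, return the empty hypothesis.
\end{enumerate}

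\begin{lemma}\label{lem:accuracy}
This predictor is $(1+\alpha)$-accurate.
\end{lemma}
\begin{proof}
Let $\mu_k(h)=2^{-k}L_S(h)$. By Bernstein's inequality,
\begin{align}
|L_{S_k}(h)-\mu_k(h)|\leq\beta\max\{\mu_k(h),t\}\label{eq:conc}
\end{align}
fails with probability at most $2e^{-\beta^2t/3}$. With probability at least $2/3$, it holds for all $h$ and $k$, which we now assume. Since $\mu_J\leq1$ and $1+\beta t\leq t$, step 2 finds some $k$. If $k=0$, the output $\hat h$ is an exact minimizer.

Otherwise, let $h^*$ minimize $L_S$. We have $L_{S_{k-1}}(h^*)>t$, so \eqref{eq:conc} gives $\mu_{k-1}(h^*)\geq(1-\beta)t$ and hence $\mu_k(h^*)\geq t/4$. We also have $L_{S_k}(\hat h)\leq t$, which gives $\mu_k(h^*)\leq\mu_k(\hat h)\leq2t$. Using \eqref{eq:conc} on both sides of $L_{S_k}(\hat h)\leq L_{S_k}(h^*)$, we get
\begin{align*}
\mu_k(\hat h)\leq\mu_k(h^*)+4\beta t\leq(1+\alpha)\mu_k(h^*).
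\end{align*}
Multiplying by $2^k$ proves the claim.
\end{proof}

The next lemma counts the surviving negatives in a hypothesis. Its cost has exponent $d-2$ because two axes need no grid. The tree handles the first axis, and the merging rule handles the last.

\begin{lemma}\label{lem:card}
For any dataset $T$ and integer $t\geq0$, we can assign each example a card of $\tO((t+1)\rho^{d-2})$ bits with the following property. Let $h\in\cH$ be nonempty, and let $\nu$ be the number of negatives of $T\setminus U$ in $h$. Then $\min\{\nu,t+1\}$ is determined by $h$, the cards of $U$, and the card of one witness in $T$ for each face of $h$.
\end{lemma}
\begin{proof}
We first count a designated set of active examples in a region
\begin{align}
Q=\{x:a_1^-\leq x_1\leq a_1,\ x_j\leq a_j\text{ for }j\geq2\}.\label{eq:Q}
\end{align}
For each $j$, we assume that we have the card of an example with $x_j=a_j$. Unless $a_1^-=1$, we also assume the card of an example with $x_1=a_1^-$. These examples need not be active.

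Partition each of the axes $2,\ldots,d-1$ into singletons if $\rho=m$, and by a $\lceil\rho\rceil$-partition otherwise. Each of these axes has $O(\rho)$ blocks, and each block has at most $\rho^{d-2}$ interior examples. Sort all examples by their first coordinate. For each tuple $g=(g_2,\ldots,g_{d-1})$ of bases, form an array $A^g$ in this order. The entry of an example is the multiset $\{x_d\}$ if it is active and $x_j\leq g_j$ for $2\leq j<d$. Otherwise, the entry is empty. Merging keeps the $t+1$ smallest elements of the union, with multiplicity. There are $O(\rho^{d-2})$ arrays, and exactly one when $d=2$.

The card of an example holds its index, the partitions, and the active examples interior to its blocks, with their indices. For each array, it also holds the labels of three positions: its own, and the first and last with the same first coordinate. This has the claimed size.

Given $Q$, let $g_j$ be the base of the block of $a_j$. An active example in $Q$ with $x_j>g_j$ for some $2\leq j<d$ is interior to that block. It is therefore listed in an available card. We count these examples exactly, using their indices to avoid double counting and to omit $U$.

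The other active examples in $Q$ appear in $A^g$, in the range of positions with $a_1^-\leq x_1\leq a_1$. By Lemma~\ref{lem:label}, we can empty the entries of $U$ and merge this range. The number of resulting elements that are at most $a_d$ is the required count, capped at $t+1$. Adding the two counts and capping again handles $Q$. Declaring all negatives active proves the lemma for $\cT_d$.

For $\cB_d$, we use the standard range tree decomposition. Fix a balanced binary tree on $[m]$. For a node $I$, let $I^-$ and $I^+$ be its left and right children. For a leaf, let $I^-=I$ and $I^+=\emptyset$. For every tuple of nodes $(I_2,\ldots,I_d)$ and signs $(\tau_2,\ldots,\tau_d)$, build the structure above on the examples with $x_j\in I_j$ for all $j\geq2$. The active examples are the negatives with $x_j\in I_j^{\tau_j}$ for all $j\geq2$, and axis $j$ is reflected when $\tau_j=-$. Each example belongs to $O(\log^{d-1}m)$ structures, and its card concatenates its cards in them.

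Given $h=\prod_j[a_j^-,a_j^+]$, let $I_j$ be the smallest node that contains its $j$th side. A value in $I_j^+$ lies in this side exactly when it is at most $a_j^+$. A value in $I_j^-$ does so exactly when it is at least $a_j^-$. Hence, $\nu$ is a sum of $2^{d-1}$ counts of the form \eqref{eq:Q}. All witnesses lie in $h$, so they belong to each structure involved. Deleted examples outside a structure do not affect its count. We add the capped counts and cap the sum.
\end{proof}

The witnesses of the new predictor are surviving examples, whose own tickets are not returned. We therefore place their cards in the tickets of the examples that precede them.

\begin{lemma}\label{lem:bounded}
For any $T$ and $t\geq0$, there are deterministic tickets and central memory of size $\tO((t+1)^2\rho^{d-2})$ that, after any deletion $U$, determine all tight hypotheses of $T\setminus U$ with loss at most $t$, together with their losses.
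\end{lemma}
\begin{proof}
For each face direction, order the positives from the outermost to the innermost, breaking ties by index. A record of an example consists of the example, its index, its ranks in these orders if it is positive, and its card from Lemma~\ref{lem:card}. The central memory holds the number of positives and the first $t+1$ records in each order. Every ticket holds the record of its owner. The ticket of a positive also holds the next $t+1$ records in each order.

Each of the first $t+1$ survivors in an order is at most $t+1$ places after the start or after a deleted positive. We therefore recover its record. Let $E$ be the union of these lists over all directions.

Let $h$ be nonempty and tight for $T\setminus U$, with loss at most $t$. In each order, the first survivor covered by $h$ is a witness for the corresponding face. All earlier survivors are misclassified, so this witness is in $E$. Thus, $h$ is the closure of a subset of $E$. The same is true of the empty hypothesis.

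Conversely, let $h$ be the closure of any subset of $E$. It is tight, and if it is nonempty, each of its faces has a witness in $E$. Lemma~\ref{lem:card} gives the number of surviving negatives in $h$, capped at $t+1$. If $h$ misses a surviving positive outside $E$, then it also misses all $t+1$ listed positives in some direction. Counting the misses in $E$ therefore gives the number of missed positives, up to the same cap. We obtain $\min\{L_{T\setminus U}(h),t+1\}$ for every such $h$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:approx}
For $d\geq2$, $0<\alpha\leq1$ and $\cH\in\{\cT_d,\cB_d\}$, there is a $(1+\alpha)$-accurate scheme of size $\tO(\alpha^{-4}\rho^{d-2})$. Consequently, for every fixed $c>1$,
\begin{align*}
s_c(\cH)=\tT\big(\min\{m,n^{1/(d-1)}\}^{d-2}\big).
\end{align*}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:bounded} to $S_0,\ldots,S_J$ and concatenate the central memories. The ticket of an example holds its level and its ticket in each $S_k$ that contains it. Since $t=\tO(\alpha^{-2})$, the size is as claimed.

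After a deletion, we know for every $k$ whether the surviving part of $S_k$ has optimal loss at most $t$. If it does, we know all its tight minimizers. We can thus execute steps 2 and 3 on the survivors with their original levels. These steps depend only on the surviving examples and their levels. For a fixed $U$, those levels have the same joint distribution as freshly drawn ones. The output therefore has exactly the distribution of retraining. Lemma~\ref{lem:accuracy} gives the accuracy. Taking $\alpha=\min\{c-1,1\}$ and applying Theorem~\ref{thm:lowapprox} gives the last claim.
\end{proof}

The same arguments settle the realizability testing task of \cite{cherapanamjeri} for these classes. Lemma~\ref{lem:bounded} with $t=0$ decides deterministically whether the survivors are realizable. In the proof of Theorem~\ref{thm:lowapprox}, they are realizable exactly when $\sigma_v=0$. Hence, that task also has optimal size $\tT(\rho^{d-2})$.

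\section{Conclusion}

We showed that polylogarithmic tickets for products of thresholds do not extend to exact minimization with arbitrary labels in any dimension $d\geq2$. We determined the optimal size, up to logarithmic factors, for all $n$ in the plane and for $n\geq m^d$ in every dimension. For each fixed approximation ratio larger than one, we determined it for all $m$ and $n$, both for products of thresholds and for boxes. The optimal size for exact minimization remains open for boxes with $d\geq2$, and for products of thresholds with $d\geq3$ and $n<m^d$, where Proposition~\ref{prop:barrier} relates it to Sum-Index.

\end{document}
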